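# A Short Proof of the Approximation Scheme for Metric k-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix an integer $k\ge 2$. Metric $k$-Clustering asks for a partition of $n$ points of a metric space into $k$ clusters with the least total distance between points that share a cluster. Fernandez de la Vega, Karpinski, Kenyon and Rabani proved that it has a polynomial time approximation scheme (PTAS), which uses $O(f(k,\epsilon)\,n^{3k})$ arithmetic operations. We prove their theorem from three short lemmas, with a randomized algorithm that uses $2^{O(k^5/\epsilon^2)}n^{2k+2}$ operations. All clusters are treated alike, whatever their sizes and positions, and the only subroutine is minimum cost assignment. The same proof covers the square of any metric, and hence $\ell_2^2$ $k$-Clustering. A deterministic version has the same exponent of $n$ and a worse dependence on $k$ and $\epsilon$.

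## 1 Introduction

**Problem statement and motivation.** An instance of $k$-Clustering, also called min-sum clustering, is a set $V$ of $n$ points with a distance function $\delta$. A solution is a partition $C_1,\dots,C_k$ of $V$, and it pays $\delta(x,y)$ for each pair $x,y$ placed in a common cluster. The main theorem of Fernandez de la Vega, Karpinski, Kenyon and Rabani [6, Theorem 12] states that metric instances have a PTAS for every fixed $k$. Their algorithm is randomized and runs in time $O(f(k,\epsilon)\,n^{3k})$, where the leading factor of $f$ is $\exp((1/\epsilon)^{k^2})$.

The theorem is difficult because the optimum can be tiny compared with the sum of all distances, and because optimal clusters can differ enormously in size. Sampling methods for dense problems therefore do not apply directly. Our aim is to show that a single observation about optimal partitions removes both obstacles.

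**Our results.** Call $\delta$ a *squared metric* if it is nonnegative and symmetric, $\delta(x,x)=0$, and $\sqrt\delta$ obeys the triangle inequality. Every metric is a squared metric, since $\sqrt{a+b}\le\sqrt a+\sqrt b$. So is $\|x-y\|_2^2$ on $\mathbb R^d$.

For squared metrics, $k\ge2$ and $0<\epsilon\le1$, we find a $(1+\epsilon)$-approximate partition with probability at least $1/2$ in time $2^{O(k^5/\epsilon^2)}n^{2k+2}$ (Theorem 6). Repetition raises the success probability. Since $2k+2\le 3k$, this proves the theorem of [6], running time included. It also reproves the existence of a PTAS for $\ell_2^2$ $k$-Clustering. We do not treat the separate $k$-Median result of [6].

The entire proof is in Section 2. Section 3 is a supplement that removes the randomness.

**Related work.** Guttmann-Beck and Hassin [10] obtained a 2-approximation for metrics and fixed $k$, by trying cluster centers and solving a transportation problem with prescribed cluster sizes. Our algorithm begins in the same way. Indyk [11] gave a PTAS for $k=2$.

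We know of two earlier metric schemes for general fixed $k$. The one in [6] finds a gap between large and small cluster sizes and merges nearby large clusters into groups. It assigns points to groups and then takes back those presumed to belong to small clusters. Finally it splits each group with a PTAS for Metric Max-$k$-Cut and recurses on the points taken back. Its analysis must account for the points misplaced at each stage.

The second is the recent scheme of Karthik C. S., Lee, Rabani, Schwiegelshohn and Zhou [13], which follows their work on the $\ell_2^2$ case [12]. Its running time $n^{1+o(1)}2^{2^{O(k\log(k/\epsilon))}}$ is much better than ours as a function of $n$. It retains the groups and the Max-$k$-Cut subroutine, and adds adaptive sampling and a charging argument for far points. The proof below needs no size classes, groups, treatment of far points, recursion, or Max-$k$-Cut scheme.

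Several of our tools are borrowed. Sampling points and guessing their optimal clusters is the exhaustive sampling of Arora, Karger and Karpinski [1]. Lemma 10 of [6] compares $\delta(x,C)$ with $|C|\delta(x,c)$ for a center $c$, and we estimate the difference of these two quantities. The estimate uses Maurey's second moment argument (see [6, Lemma 18]), with nonuniform probabilities as in Frieze, Kannan and Vempala [8]. Replacing the optimum step by step with the algorithm's choices is the hybrid argument of Goldreich, Goldwasser and Ron [9]. It was used with biased sampling for metric bisection in [5], and a related analysis of greedy placement is due to Mathieu and Schudy [14]. Our version averages whole partitions, much as the Frank–Wolfe method [7] averages solutions of linear problems. Quantities resembling the weight $w(x)$ of Definition 2 appear in [13] and in the coresets of Dallal and Krauthgamer [2].

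**Notations.** For multisets $X,Y$ of points, put $\delta(X,Y)=\sum_{x\in X}\sum_{y\in Y}\delta(x,y)$, counted with multiplicity. Write $\delta(x,Y)=\delta(\{x\},Y)$ and $\delta(X)=\delta(X,X)$. The sum $X+Y$ adds multiplicities, so
$$\delta(X+Y)=\delta(X)+2\delta(X,Y)+\delta(Y).$$
The *cost* of a partition is $\sum_i\delta(C_i)$. This counts each pair twice, which does not affect approximation ratios. The least cost is $\mathrm{OPT}$.

We assume $2\le k\le n$. Empty clusters are allowed, since moving a point into an empty cluster never increases the cost. As in [6], time is measured in arithmetic operations and evaluations of $\delta$. Drawing from an explicitly given distribution on $V$ counts as $O(n)$ operations.

We use one outside result: a minimum cost perfect matching in a bipartite graph with $n$ vertices on each side can be found, or shown not to exist, in $O(n^3)$ operations [3]. By giving cluster $i$ exactly $n_i$ slots, we can thus minimize $\sum_i\sum_{x\in X_i}p_i(x)$ over partitions with $|X_i|=n_i$, for any prices $p_i(x)$ and any set of forbidden point–cluster pairs.

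**Comments.** The observation behind the proof is Lemma 3. No point of an optimal partition gains by changing cluster. Given the centers and sizes, this confines each optimal cluster to a computable set of candidates, and the total cost of serving *all* candidates from their centers is only $O(k^2)\,\mathrm{OPT}$. We can therefore afford additive errors that are a small fraction of this total. Lemmas 5 and 7 incur only errors of that kind.

## 2 A PTAS for Metric and Squared Metric Instances

Throughout, $\delta$ is a squared metric. The following proposition contains all the geometry we need.

**Proposition 1.** For all $x,y,c\in V$ and $X\subseteq V$,
$$|\delta(x,y)-\delta(x,c)-\delta(y,c)|\le 2\sqrt{\delta(x,c)\,\delta(y,c)},\tag{1}$$
$$\delta(x,y)\le 2\delta(x,c)+2\delta(y,c),\tag{2}$$
$$\delta(X)\le 4|X|\,\delta(c,X).\tag{3}$$

*Proof.* The number $\sqrt{\delta(x,y)}$ lies between $|\sqrt{\delta(x,c)}-\sqrt{\delta(y,c)}|$ and $\sqrt{\delta(x,c)}+\sqrt{\delta(y,c)}$. Squaring gives (1). Then $2\sqrt{ab}\le a+b$ gives (2), and summing (2) over $x,y\in X$ gives (3). □

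Fix an optimal partition $C_1^*,\dots,C_k^*$ with no empty cluster. Let $n_i=|C_i^*|$, and let the *center* $c_i$ be a point $c\in C_i^*$ minimizing $\delta(c,C_i^*)$. A minimum is at most an average, so
$$\sum_i n_i\,\delta(c_i,C_i^*)\le \mathrm{OPT}.\tag{4}$$
Everything in the next definition can be computed from the sizes and centers alone.

**Definition 2.** Let $B$ be the minimum of $\sum_i n_i\delta(c_i,X_i)$ over all partitions of $V$ with $|X_i|=n_i$. Put
$$w(x)=\min_j\Big(n_j\delta(x,c_j)+\frac{4B}{n_j}\Big),\qquad A_i=\{x\in V: n_i\delta(x,c_i)\le 8w(x)\},$$
$$R_i=\delta(c_i,A_i),\qquad \Lambda=\sum_i n_iR_i .$$
The points of $A_i$ are the *candidates* for cluster $i$. A partition $X_1,\dots,X_k$ of $V$ is *admissible* if $X_i\subseteq A_i$ and $|X_i|=n_i$ for all $i$.

By (3), every admissible partition costs at most $4\Lambda$.

**Lemma 3.** The partition $C_1^*,\dots,C_k^*$ is admissible, and $\Lambda\le 40k^2\,\mathrm{OPT}$.

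*Proof.* By (4) we have $B\le\mathrm{OPT}$. Applying (3) to the partition that attains $B$ gives $\mathrm{OPT}\le4B$. Hence, by (4) again, $\delta(c_j,C_j^*)\le 4B/n_j$ for every $j$.

Let $x\in C_i^*$ and let $j$ be any index. Moving $x$ to $C_j^*$ cannot lower the cost, so $\delta(x,C_i^*)\le\delta(x,C_j^*)$. Therefore
$$
\begin{aligned}
n_i\delta(x,c_i)&\le 2\delta(x,C_i^*)+2\delta(c_i,C_i^*) &&\text{by (2), summed over } C_i^*\\
&\le 4\delta(x,C_i^*) &&\text{by the choice of } c_i\\
&\le 4\delta(x,C_j^*)\\
&\le 8\big(n_j\delta(x,c_j)+\delta(c_j,C_j^*)\big) &&\text{by (2), summed over } C_j^*\\
&\le 8\big(n_j\delta(x,c_j)+4B/n_j\big).
\end{aligned}
$$
Minimizing over $j$ shows that $x\in A_i$.

For the second claim, bound $w(x)$ by the term belonging to the optimal cluster of $x$:
$$\sum_{x\in V}w(x)\le\sum_j\big(n_j\delta(c_j,C_j^*)+4B\big)\le 5k\,\mathrm{OPT}.$$
Thus $n_iR_i\le8\sum_{x\in A_i}w(x)\le 40k\,\mathrm{OPT}$ for each $i$. □

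Next we estimate $\delta(x,C_i^*)$ for the candidates $x\in A_i$. Cluster sizes are prescribed, so a shift that does not depend on $x$ will be harmless. Put $K_i(x,y)=\delta(x,y)-\delta(x,c_i)-\delta(y,c_i)$. Then
$$\delta(x,C_i^*)-\delta(c_i,C_i^*)=n_i\delta(x,c_i)+\sum_{y\in C_i^*}K_i(x,y),\tag{5}$$
and only the last sum on the right is unknown.

**Definition 4.** Given functions $g_i:A_i\to\mathbb R$, define $e_i\in\mathbb R^{A_i}$ by
$$e_i(x)=g_i(x)-\big(\delta(x,C_i^*)-\delta(c_i,C_i^*)\big).$$
The *error* of $g_1,\dots,g_k$ is $\Delta=\sum_i\sqrt{n_i}\,\|e_i\|_2$.

**Lemma 5.** Let $T$ be a positive integer. For each $i$, draw $T^2$ independent points $y_{i,1},\dots,y_{i,T^2}$ from $A_i$, choosing $y$ with probability $\delta(y,c_i)/R_i$. Let $J_i=\{a: y_{i,a}\in C_i^*\}$ and
$$g_i(x)=n_i\delta(x,c_i)+\frac{R_i}{T^2}\sum_{a\in J_i}\frac{K_i(x,y_{i,a})}{\delta(y_{i,a},c_i)}.\tag{6}$$
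(If $R_i=0$, draw nothing and let $J_i=\emptyset$.) Then $\mathbb E[\Delta]\le 2\Lambda/T$.

*Proof.* Recall that $C_i^*\subseteq A_i$. By (1), $K_i(x,y)=0$ whenever $\delta(y,c_i)=0$. In particular $e_i=0$ if $R_i=0$.

Suppose $R_i>0$ and fix $x\in A_i$. The second term of (6) is the average of $T^2$ independent copies of a variable $\xi$, equal to $R_iK_i(x,y)/\delta(y,c_i)$ if the sampled point $y$ lies in $C_i^*$, and to $0$ otherwise. Its mean is $\sum_{y\in C_i^*}K_i(x,y)$, so $e_i(x)$ has mean zero by (5). By (1),
$$\mathbb E[\xi^2]=R_i\sum_{y\in C_i^*:\ \delta(y,c_i)>0}\frac{K_i(x,y)^2}{\delta(y,c_i)}\le 4n_iR_i\,\delta(x,c_i).$$
Hence $\mathbb E[e_i(x)^2]\le4n_iR_i\delta(x,c_i)/T^2$. Summing over $x\in A_i$ gives $\mathbb E\|e_i\|_2^2\le 4n_iR_i^2/T^2$. Therefore $\sqrt{n_i}\,\mathbb E\|e_i\|_2\le 2n_iR_i/T$, and we sum over $i$. □

### 2.1 The Algorithm

Let $T=\lceil 640k^2/\epsilon\rceil$. The algorithm runs through all the choices in steps 1 and 2 and returns the cheapest partition produced in step 4.

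1. Try all positive sizes $n_1,\dots,n_k$ with sum $n$, and all centers $c_1,\dots,c_k\in V$. Compute the sets $A_i$ of Definition 2. Discard the choice if it has no admissible partition.

2. Draw the samples of Lemma 5. Try all sets $J_1,\dots,J_k$ of sample indices, and define $g_1,\dots,g_k$ by (6).

3. For $s=1,\dots,T$, find an admissible partition $X^s=(X_1^s,\dots,X_k^s)$ of least total price, where the price of putting $x$ in cluster $i$ is
$$\delta\big(x,\;X_i^1+\dots+X_i^{s-1}\big)+(T-s)\,g_i(x).$$

4. For each point $x$ independently, pick $s\in\{1,\dots,T\}$ uniformly at random, and give $x$ the cluster index that it has in $X^s$.

**Theorem 6.** Let $k\ge2$ and $0<\epsilon\le1$, and let $\delta$ be a metric or, more generally, a squared metric. With probability at least $1/2$, the algorithm returns a partition of cost at most $(1+\epsilon)\mathrm{OPT}$. Its running time is $2^{O(k^5/\epsilon^2)}n^{2k+2}$.

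To analyze step 3, we start from $T$ copies of the optimal partition and replace them one at a time by $X^1,\dots,X^T$.

**Lemma 7.** Suppose step 3 is run with the true sizes and centers, and with any functions $g_1,\dots,g_k$ of error $\Delta$. Then the expected cost of the partition produced in step 4 is at most $\mathrm{OPT}+2\Delta+4\Lambda/T$.

*Proof.* For $0\le s\le T$ put
$$\Phi_s=\sum_i\delta\big(X_i^1+\dots+X_i^s+(T-s)C_i^*\big).$$
Then $\Phi_0=T^2\,\mathrm{OPT}$. In step 4, the probability that $x$ joins cluster $i$ is its multiplicity in $X_i^1+\dots+X_i^T$ divided by $T$. Distinct points choose independently and $\delta(x,x)=0$, so the expected cost is exactly $\Phi_T/T^2$.

Fix $s\ge1$ and let $M_i=X_i^1+\dots+X_i^{s-1}+(T-s)C_i^*$. By Definition 4, the price of putting $x$ in cluster $i$ in round $s$ equals
$$\delta(x,M_i)+(T-s)\,e_i(x)-(T-s)\,\delta(c_i,C_i^*).$$
Sum this over an admissible partition. The third term contributes the same amount for all such partitions, because their sizes agree. By Cauchy–Schwarz, the second contributes at most $(T-s)\Delta$ in absolute value. The optimal partition is admissible by Lemma 3, so its total price is at least that of $X^s$. Thus
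$$\sum_i\big(\delta(X_i^s,M_i)-\delta(C_i^*,M_i)\big)\le 2(T-s)\Delta .$$
Since $X^s$ costs at most $4\Lambda$, it follows that
$$
\begin{aligned}
\Phi_s-\Phi_{s-1}&=\sum_i\big(\delta(M_i+X_i^s)-\delta(M_i+C_i^*)\big)\\
&=2\sum_i\big(\delta(X_i^s,M_i)-\delta(C_i^*,M_i)\big)+\sum_i\delta(X_i^s)-\mathrm{OPT}\\
&\le 4(T-s)\Delta+4\Lambda .
\end{aligned}
$$
Summing over $s=1,\dots,T$ gives $\Phi_T\le T^2\,\mathrm{OPT}+2T^2\Delta+4T\Lambda$. □

*Proof of Theorem 6.* Consider the branch that uses the true sizes and centers and the sets $J_i$ of Lemma 5, and let $Z$ be the cost of its partition. Lemmas 7, 5 and 3 give
$$\mathbb E[Z-\mathrm{OPT}]\le 2\,\mathbb E[\Delta]+\frac{4\Lambda}{T}\le\frac{8\Lambda}{T}\le\frac{320k^2}{T}\,\mathrm{OPT}\le\frac\epsilon2\,\mathrm{OPT}.$$
Since $Z-\mathrm{OPT}\ge0$, Markov's inequality shows that $Z\le(1+\epsilon)\mathrm{OPT}$ with probability at least $1/2$. (If $\mathrm{OPT}=0$, then $Z=0$ with probability one.) The output costs at most $Z$.

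There are at most $n^{k-1}\cdot n^k$ choices in step 1, and at most $2^{kT^2}$ in step 2. Each branch solves $T+1$ assignment problems, including the one for $B$, and takes $\mathrm{poly}(k,T)\,n^3$ operations in all. As $kT^2=O(k^5/\epsilon^2)$, the time bound follows. □

## 3 A Deterministic PTAS

It is remarked in [6] that the algorithm there can be derandomized. So can ours.

For step 4, use conditional expectations. Let $z_i(x)$ be the probability that $x$ joins cluster $i$. The expected cost $\sum_i\sum_{x\ne y}\delta(x,y)z_i(x)z_i(y)$ is affine in the vector $(z_1(x),\dots,z_k(x))$ of any one point. Take the points in turn, put $x$ in a cluster $i$ minimizing $\sum_y\delta(x,y)z_i(y)$, and update its vector. The expected cost never increases, and the pass takes $O(kn^2)$ operations.

For step 2, trying all possible samples already gives a deterministic PTAS. To keep the exponent $2k+2$, we use instead the standard method of searching a grid in a low-dimensional subspace (compare [4]). We find the subspace by Gram–Schmidt with pivoting.

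**Lemma 8.** Given sizes and centers that survive step 1, and an index $i$, one can compute a list of $T^{O(T^4)}$ functions $g_i$ deterministically in time $T^{O(T^4)}n^3$. If the sizes and centers are the true ones, some function on the list has $\|e_i\|_2\le 2R_i\sqrt{n_i}/T$.

*Proof.* Write $R=R_i$ and $m=n_i$, and view $K=K_i$ as a symmetric matrix indexed by $A_i$. By (1), its Frobenius norm satisfies $\|K\|_F\le 2R$. By (5), it suffices to list vectors one of which is within $2R\sqrt m/T$ of $v=K\mathbf 1_{C_i^*}$, and then add $n_i\delta(\cdot,c_i)$ to each. If $R=0$, the zero vector will do, so assume $R>0$.

Start with $E=K$. While $\|E^{\mathsf T}E\|_F^2>R^4/T^4$, choose a nonzero column $u$ of $E$ maximizing $\|E^{\mathsf T}u\|_2^2/\|u\|_2^2$, and project all columns of $E$ onto $u^\perp$. This lowers $\|E\|_F^2$ by exactly the maximized ratio. Over all columns, the numerators sum to $\|E^{\mathsf T}E\|_F^2$ and the denominators to $\|E\|_F^2\le4R^2$. The ratio is therefore at least $R^2/(4T^4)$, and the loop stops after $d\le16T^4$ steps.

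The chosen vectors are orthogonal, and at the end $E=(I-\Pi)K$, where $\Pi$ is the orthogonal projection onto their span. The squared operator norm of $E$ is at most $\|E^{\mathsf T}E\|_F\le R^2/T^2$. Hence $\|v-\Pi v\|_2\le R\sqrt m/T$.

For each chosen $u$, sort the entries of $Ku$ to compute
$$\beta_u=\max\big\{|u^{\mathsf T}K\mathbf 1_X| : X\subseteq A_i,\ |X|=m\big\}\big/\|u\|_2^2 .$$
The coefficient of $u$ in $\Pi v$ lies in $[-\beta_u,\beta_u]$, and $\beta_u\|u\|_2\le2R\sqrt m$. List all vectors $\sum_u \frac{q_u\beta_u}{8T^3}\,u$ with integers $|q_u|\le8T^3$. There are at most $(16T^3+1)^d$ of them. One is within $\sqrt d\cdot 2R\sqrt m/(8T^3)\le R\sqrt m/T$ of $\Pi v$, and hence within $2R\sqrt m/T$ of $v$. □

**Theorem 9.** Let $k\ge2$ and $0<\epsilon\le1$, and let $\delta$ be a squared metric. A partition of cost at most $(1+\epsilon)\mathrm{OPT}$ can be found deterministically in time $(k/\epsilon)^{O(k^9/\epsilon^4)}n^{2k+2}$.

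*Proof.* In step 2, try all combinations of functions from the $k$ lists of Lemma 8. In step 4, use conditional expectations. For the true sizes and centers, some combination has $\Delta\le2\Lambda/T$. By Lemmas 7 and 3, it yields cost at most $\mathrm{OPT}+8\Lambda/T\le(1+\epsilon)\mathrm{OPT}$. The time is counted as in Theorem 6, with $T^{O(kT^4)}$ combinations in place of $2^{kT^2}$. □
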